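# Optimal un-shrinkage of the nuclear norm plus $l_1$ covariance estimator under many weak factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimator of a low rank plus sparse covariance matrix obtained by least squares with nuclear norm and $l_1$ norm penalties, when the rank may be proportional to the dimension $p$ and the number of non-zeros to $p^2$. The data are Gaussian, with unit residual variances and $n/p\to\infty$. The latent eigenvectors are uniformly distributed, the residual covariances are i.i.d. and symmetric, and both components are of the order of the sampling error. For every pair of thresholds at that scale, we prove that the estimator decouples into eigenvalue thresholding in semicircular noise and entrywise thresholding in Gaussian noise. Four scalar equations then give the exact limits of its rank, sparsity and Frobenius losses. We derive the correction of the non-zero latent eigenvalues that minimizes the limiting loss of the covariance estimate, and we estimate it consistently from the output of the program. We also determine exactly when adding back the threshold lowers the loss. It can raise the loss even when the limiting rank is correct.

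## 1 Introduction

A common model for a large covariance matrix is $\Sigma^*=L^*+S^*$, where $L^*$ has low rank and $S^*$ is sparse. The two components can be fitted by least squares with a nuclear norm and an $l_1$ norm penalty (Luo, 2011; Agarwal et al., 2012). Farnè and Montanari (2020) call this estimator ALCE. The nuclear norm lowers the latent eigenvalues, so they add the threshold back, keeping the eigenvectors, the off-diagonal part of the sparse component and the overall diagonal. They argue that the result, UNALCE, is the best such re-optimization in Frobenius norm.

Whether a correction of this kind helps depends on constants. The available theory gives sufficient conditions for recovery and error bounds up to constants (Candès et al., 2011; Chandrasekaran et al., 2011; Agarwal et al., 2012; Chen et al., 2021). Exact results are known in two other situations.

The first concerns estimators that keep the sample eigenvectors. Optimal eigenvalues for them are given by Ledoit and Péché (2011), Bun et al. (2016), Donoho et al. (2018) and Donoho and Feldman (2022), and under random contamination by Barash and Gavish (2017). The eigenvectors of ALCE are different, since they depend on the fitted sparse component.

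The second concerns noiseless demixing, for which McCoy and Tropp (2014) and Amelunxen et al. (2014) obtain sharp transitions. They assume sparsity in a uniformly random basis of the whole space of matrices, which excludes sparsity of the actual entries. Message passing algorithms for the entrywise problem have been studied heuristically (Xue et al., 2018). To our knowledge, no exact asymptotics have been proved for the convex estimator when its rank and its sparsity are both proportional.

This paper provides such asymptotics and uses them to solve the un-shrinkage problem. We work under Assumptions 2.1–2.3: Gaussian data, $n/p\to\infty$, and randomly generated components at the scale of the sampling error.

- Theorem 2.1 gives the limiting law of every minimizer, for every pair of thresholds.
- Theorem 2.2 gives the limiting loss of every bounded continuous correction of the non-zero latent eigenvalues, and identifies the optimal correction.
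- Theorem 2.3 attains the optimal loss without knowledge of the law of either component.

The proof has two main steps. First, we show that spectral maps turn semicircular matrices into matrices with Gaussian entries, and that entrywise maps do the reverse, once their linear parts are removed. This remains true when the maps are alternated on the same data. Single steps of this kind appear in Cheng and Singer (2013) and Speicher and Wendel (2024). We use the graph matrices and the vertex count of Ahn et al. (2016), in the spirit of Jones and Pesenti (2024). The resulting fixed point has the form of orthogonal or vector approximate message passing (Ma and Ping, 2017; Rangan et al., 2019). The use of such a fixed point to analyze a convex program goes back to Bayati and Montanari (2012).

Second, we show that the true minimizers are close to this fixed point. The objective is not strongly convex, and there is no random design whose smallest singular value could be used. We rely instead on the monotone response of a minimizer to a single entry of the data.

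Section 2 contains the model and the main results. Section 3 gives a criterion for selecting the thresholds, Section 4 an example, and Section 5 the conclusions. The proofs are in the Appendix.

## 2 Exact asymptotics and un-shrinkage

### 2.1 The model

We write $\|M\|_F$, $\|M\|_2$ and $\|M\|_1=\sum_{i,j}|M_{ij}|$ for the Frobenius, spectral and $l_1$ norms. Functions of a symmetric matrix, such as the positive part $M_+$, act on its eigenvalues. For a real $x$ we set
$$\operatorname{clip}_t(x)=\max\{-t,\min(x,t)\},\qquad \operatorname{soft}_t(x)=x-\operatorname{clip}_t(x).$$

**Assumption 2.1.** Let $p\to\infty$, $n/p\to\infty$ and $\epsilon_n=\sqrt{p/n}$. The covariance matrix is $\Sigma^*=L^*+S^*$, with
$$L^*=\epsilon_nL,\qquad S^*=I+\epsilon_nS.$$
Given $\Sigma^*$, the vectors $x_1,\dots,x_n$ are i.i.d. $N(0,\Sigma^*)$, and $\Sigma_n=n^{-1}\sum_kx_kx_k'$.

**Assumption 2.2.** $L=O\operatorname{diag}(l_1,\dots,l_p)O'$, where $O$ is Haar orthogonal. The $l_i$ are deterministic and lie in a fixed interval $[0,l_{\max}]$. Their empirical law converges to $\nu$.

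**Assumption 2.3.** $S$ is symmetric, has zero diagonal and is independent of $O$. For $i<j$, $S_{ij}=g(\xi_{ij})/\sqrt p$, where the $\xi_{ij}$ are i.i.d. $N(0,1)$ and $g$ is a fixed odd Lipschitz function.

The latent eigenvalues are thus of order $\sqrt{p/n}$, and the residual covariances of order $1/\sqrt n$. These are the sizes of the sampling error in the spectrum and in a single entry. Low rank corresponds to an atom of $\nu$ at zero, and sparsity to an interval on which $g$ vanishes. For instance, $g(\xi)$ may have any centered Bernoulli–Gaussian law.

The matrix $S^*$ is positive definite outside an event of exponentially small probability. On that event we sample from $N(0,\Sigma^*_+)$.

### 2.2 The nuclear norm plus $l_1$ norm estimator

Fix $\psi,\rho>0$ and put $Y=(\Sigma_n-I)/\epsilon_n$. Let $(\hat L,\hat S)$ be any solution of
$$\min_{X\succeq0,\ T=T'}\ \frac12\|Y-X-T\|_F^2+\psi\operatorname{tr}X+\frac{\rho}{\sqrt p}\sum_{i\ne j}|T_{ij}|.\tag{1}$$
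Then $\epsilon_n\hat L$ and $I+\epsilon_n\hat S$ are the ALCE components for the thresholds $\epsilon_n\psi$ and $\rho/\sqrt n$, and $\hat\Sigma_{ALCE}$ is their sum. As in the algorithm used to compute ALCE, positive definiteness of the sparse component is not imposed.

The residual $\hat Q=Y-\hat L-\hat S$ satisfies the optimality conditions
$$\hat Q\preceq\psi I,\quad(\psi I-\hat Q)\hat L=0,\quad\hat Q_{ii}=0,\quad\sqrt p\,\hat Q_{ij}=\operatorname{clip}_\rho\{\sqrt p\,(Y-\hat L)_{ij}\}\quad(i\neq j).\tag{2}$$
It is the Euclidean projection of $Y$ on the convex set
$$\{Q:\ Q\preceq\psi I,\ Q_{ii}=0,\ |Q_{ij}|\le\rho/\sqrt p\}.$$

### 2.3 The limiting law of ALCE

The limit depends on four numbers, $a,b,\tau\ge1$ and $v\ge0$.

In a noncommutative probability space with trace $\varphi$, let $\mathsf l$ have law $\nu$, and let $\mathsf z$ be semicircular with variance $\tau^2$ and free from $\mathsf l$. Let $\mu$ be the law of $\mathsf l+\mathsf z$. It is the limiting spectral law of $L$ plus an independent Wigner matrix of variance $\tau^2$. Define $\theta$ and $D$ by
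$$\int(\theta-x)_+\,d\mu(x)=a\psi,\qquad D=\iint\frac{(x-\theta)_+-(x'-\theta)_+}{x-x'}\,d\mu(x)\,d\mu(x').$$
Next, for independent standard normal $\xi$ and $\zeta_0$, put
$$y=g(\xi)+\sqrt{1+v^2}\,\zeta_0,\qquad\omega=P(|y|>b\rho).$$
The four equations are
$$\frac{1-D}{a}=\frac{1-\omega}{b}=\frac1{a+b-1},\qquad\frac{\operatorname{Var}_\mu\{\min(x,\theta)\}}{(1-D)^2}=\frac{E\operatorname{clip}_{b\rho}(y)^2}{(1-\omega)^2}=\tau^2+v^2.\tag{3}$$
At a solution we write
$$\kappa=\frac1{a+b-1}=1-D-\omega,\qquad m=a\psi-\theta,\qquad\bar r=\mu(\theta,\infty)<1.$$

Consider the matrices
$$R_L=\hat L+a(\hat Q-\psi I),\qquad R_S=\hat S+b\hat Q.$$
By (2), the two estimates are obtained by thresholding them:
$$\hat L=(R_L)_+,\qquad\sqrt p\,\hat S_{ij}=\operatorname{soft}_{b\rho}(\sqrt p\,R_{S,ij})\quad(i\ne j).\tag{4}$$

**Theorem 2.1.** *Suppose that Assumptions 2.1–2.3 hold. For all $\psi,\rho>0$, system (3) has exactly one solution. For any choice of minimizer in (1), and for all Lipschitz $f_1,f_2:\mathbb R\to\mathbb R$ and $F:\mathbb R^2\to\mathbb R$, the following limits hold in probability:*
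$$\frac1p\operatorname{tr}\{f_1(R_L+\theta I)f_2(L)\}\to\varphi\{f_1(\mathsf l+\mathsf z)f_2(\mathsf l)\},$$
$$\frac1{p(p-1)}\sum_{i\ne j}F(\sqrt p\,S_{ij},\sqrt p\,R_{S,ij})\to E\,F\{g(\xi),y\}.$$

Each component is therefore estimated as if it were observed alone, with an inflated noise level and a modified threshold.

**Corollary 2.1.** *Under the same assumptions, let $\hat r=\operatorname{rank}\hat L$, and let $\hat\omega$ be the proportion of non-zero off-diagonal entries of $\hat S$. In probability, $\hat r/p\to\bar r$, $\hat\omega\to\omega$, and*
$$\frac1p\|\hat L-L\|_F^2\to m^2+D^2\tau^2+(1-D)^2v^2,$$
$$\frac1p\|\hat S-S\|_F^2\to m^2+E\{\operatorname{soft}_{b\rho}(y)-g(\xi)\}^2,$$
$$\frac n{p^2}\|\hat\Sigma_{ALCE}-\Sigma^*\|_F^2\to TL_0:=1-2\kappa+\kappa^2(\tau^2+v^2).$$

The proof also covers the additive model $Y=L+S+W$ of noisy robust PCA, where $W$ is an independent GOE matrix with off-diagonal variance $1/p$.

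### 2.4 The optimal un-shrinkage

Let $\hat\lambda_1,\dots,\hat\lambda_{\hat r}$ be the non-zero eigenvalues of $\hat L$, with eigenvectors $\hat e_i$. For a function $u$, define
$$U=\sum_{i\le\hat r}u(\hat\lambda_i)\hat e_i\hat e_i',\qquad\hat\Sigma_u=\hat\Sigma_{ALCE}+\epsilon_n(U-\operatorname{diag}U).$$
This adds $u(\hat\lambda_i)$ to each latent eigenvalue and adjusts the diagonal of the sparse component so that the overall diagonal is preserved. ALCE corresponds to $u=0$ and UNALCE to $u=\psi$.

Define
$$H(x)=2\,\mathrm{p.v.}\!\int\frac{d\mu(x')}{x-x'},$$
$$u^\star(x)=\Big\{\psi-H(x)+\frac1{1-\bar r}\int_\theta^\infty(\psi-H)\,d\mu\Big\}1(x>\theta).\tag{5}$$

**Theorem 2.2.** *Suppose that Assumptions 2.1–2.3 hold. Let $u$ be bounded and continuous, and put $\tilde u(x)=u(x-\theta)1(x>\theta)$. Then, in probability,*
$$\frac n{p^2}\|\hat\Sigma_u-\Sigma^*\|_F^2\to TL_0-\operatorname{Var}_\mu(u^\star)+\operatorname{Var}_\mu(\tilde u-u^\star).$$
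*The infimum of this limit over such $u$ is $TL^\star=TL_0-\operatorname{Var}_\mu(u^\star)$.*

The first term in (5) restores the threshold. The second removes the sampling noise absorbed by the estimated eigenvector. The third compensates for keeping the diagonal fixed. The corrected eigenvalues are not constrained to be non-negative.

**Corollary 2.2.** *Suppose in addition that $\bar r>0$, and let $\bar H=\bar r^{-1}\int_\theta^\infty H\,d\mu$. The limiting loss of ALCE minus that of UNALCE is*
$$\bar r\psi\{(1+\bar r)\psi-2\bar H\}.$$
*UNALCE attains $TL^\star$ if and only if $H=\bar r\psi$ holds $\mu$-almost everywhere on $(\theta,\infty)$.*

Although (5) depends on $\nu$ and $g$, it can be estimated as follows.

1. For $a'\ge1$, let $x_j(a')$ be the eigenvalues of $\hat L+a'(\hat Q-\psi I)$, and put
$$\hat D(a')=\frac{\hat r^2}{p^2}+\frac2{p^2}\sum_{i\le\hat r}\ \sum_{j:\,x_j(a')\le0}\frac{\hat\lambda_i}{\hat\lambda_i-x_j(a')}.$$
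2. Let $\hat a$ solve $(1-1/a')\{1-\hat D(a')\}=\hat\omega$. The left side is strictly increasing in $a'$. Put $\hat a=1$ if there is no root.
3. For a bandwidth $\beta>0$, put
$$\hat H(\lambda)=\frac2p\sum_{j=1}^p\frac{\lambda-x_j(\hat a)}{\{\lambda-x_j(\hat a)\}^2+\beta^2},$$
$$\hat u(\lambda)=\psi-\hat H(\lambda)+\frac1{p-\hat r}\sum_{i\le\hat r}\{\psi-\hat H(\hat\lambda_i)\}.$$

**Theorem 2.3.** *Under Assumptions 2.1–2.3, $\hat a\to a$ and $\hat D(\hat a)\to D$ in probability. For each fixed $\beta$, the loss $np^{-2}\|\hat\Sigma_{\hat u}-\Sigma^*\|_F^2$ converges in probability, and its limit tends to $TL^\star$ as $\beta\downarrow0$.*

## 3 A model selection criterion

The same quantities estimate the loss itself. Define
$$\widehat{TL}_0=\frac1p\|\hat Q\|_F^2+2\{\hat D(\hat a)+\hat\omega\}-1,$$
$$\widehat{TL}=\widehat{TL}_0-\frac1p\sum_{i\le\hat r}\hat u(\hat\lambda_i)^2+\Big\{\frac1p\sum_{i\le\hat r}\hat u(\hat\lambda_i)\Big\}^2.$$

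**Corollary 3.1.** *Under Assumptions 2.1–2.3, $\widehat{TL}_0\to TL_0$ in probability. For fixed $\beta$, $\widehat{TL}$ converges in probability, and its limit tends to $TL^\star$ as $\beta\downarrow0$.*

The first formula has the form of Stein's risk estimate, with the degrees of freedom of the two components added together. On a fixed finite grid of pairs $(\psi,\rho)$, and for small enough $\beta$, minimizing $\widehat{TL}$ selects a pair with the least $TL^\star$, with probability tending to one.

## 4 An example

Take $g=0$ and $\nu=(1-r_0)\delta_0+r_0\delta_\lambda$, with $\lambda>1$ and $2<\psi<\lambda+1/\lambda$.

Let $\rho\to\infty$. The solutions of (3) remain bounded by Lemma A.4, so $\omega\to0$, $a\to1$ and $\tau\to1$. For small $r_0$ and $\tau$ close to one, $\mu$ has mass $1-r_0$ near $[-2,2]$ and mass $r_0$ near $\lambda+1/\lambda$ (Biane, 1997; Capitaine et al., 2011). As $r_0\to0$ we have $\theta\to\psi$, which lies in the gap. Hence $\bar r=r_0$, and the limiting rank is correct.

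By antisymmetry of the kernel defining $H$,
$$\bar H=\frac2{r_0}\iint_{x>\theta>x'}\frac{d\mu(x)\,d\mu(x')}{x-x'}\to\frac2\lambda.$$
The gain of UNALCE over ALCE, divided by $r_0$, therefore tends to $\psi(\psi-4/\lambda)$. For the constant correction $u=\psi-2/\lambda$, it tends to $(\psi-2/\lambda)^2$.

For $\lambda=1.5$ and $\psi=2.1$, these two numbers are $-1.19$ and about $0.59$. Adding back the whole threshold raises the loss, while adding back about a third of it lowers the loss.

## 5 Conclusions

For randomly generated components at the scale of the sampling error, the nuclear norm plus $l_1$ estimator is described by four scalar equations. Its optimal un-shrinkage depends in general on the eigenvalue. It can be estimated from the latent eigenvalues, the spectrum of the residual and the number of non-zeros.

This regime differs from that of Farnè and Montanari (2020), who consider a logarithmic number of eigenvalues of order $p^\alpha$. Our results do not cover such spikes, unequal residual variances, or $n$ proportional to $p$. Optimality is among corrections of the latent eigenvalues, and is not claimed among all estimators.

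## Appendix: Proofs

### A.1 Preliminaries

The constants $c,C>0$ do not depend on $p$. We write $A\simeq B$ if $\|A-B\|_F=o_P(\sqrt p)$. We use four known facts.

**(F1)** The law $\mu$ has a bounded density and is supported in $[-2\tau,l_{\max}+2\tau]$ (Biane, 1997). Consequently the conjugate Poisson integrals
$$H_\beta(x)=2\int\frac{x-x'}{(x-x')^2+\beta^2}\,d\mu(x')$$
converge to $H$ in $L^2(\mu)$ as $\beta\downarrow0$.

**(F2)** For Lipschitz $f$, we have $\varphi\{\mathsf zf(\mathsf l+\mathsf z)\}=\tau^2D_f$, where
$$D_f=\iint\frac{f(x)-f(x')}{x-x'}\,d\mu(x)\,d\mu(x')=\int fH\,d\mu.$$
For polynomials this is free integration by parts (Voiculescu, 1998). The general case follows by approximation and (F1).

**(F3)** A Lipschitz function acts on self-adjoint matrices or operators with the same Lipschitz constant in the $L^2$ norm of the trace.

**(F4)** A $1$-Lipschitz function of $\sqrt p\,O$ and an independent standard Gaussian vector has sub-Gaussian tails around its mean, with a universal constant. Here $O$ is Haar on $SO(p)$, with the Frobenius metric (Meckes, 2019, Chapter 5). Restricting $O$ to $SO(p)$ does not change the law of $L$.

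**A coupling.** We can write
$$Y=L+S+\Sigma^{*1/2}A\,\Sigma^{*1/2},\qquad A=\epsilon_n^{-1}(N'N/n-I),$$
on the event $\mathcal G=\{\|S\|_2\le C,\ \|A\|_2\le C\}$, where $N$ is an $n\times p$ standard Gaussian matrix. This event has probability at least $1-Ce^{-cp}$ (Vershynin, 2018, Chapter 4).

The matrix $A$ is orthogonally invariant, and its spectral law tends to the semicircle (Bai and Yin, 1988). We couple it with a GOE matrix that has the same ordered eigenvectors, and delete the negligible diagonal of the latter. This gives
$$Y\simeq Y_0:=L+S+W,\qquad W_{ij}=w_{ij}/\sqrt p\quad(i\ne j).$$
We also take $O$ to be the ordered eigenvector matrix of another GOE matrix, whose off-diagonal part is $\Gamma=(\gamma_{ij}/\sqrt p)$. The triples $\chi_{ij}=(\gamma_{ij},\xi_{ij},w_{ij})$, indexed by unordered pairs, are i.i.d. $N(0,I_3)$. Put $e_{ij}=g(\xi_{ij})+w_{ij}$.

**A space of sequences.** For a sequence of random matrices, set
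$$|||A|||^2=\limsup_p\ p^{-1}E\|A\|_F^2.$$
Sequences of finite seminorm, taken modulo those of seminorm zero, form a Banach space. We write $\langle A,B\rangle=\lim p^{-1}E\operatorname{tr}(AB')$ when the limit exists.

Let $\ell$ be the non-decreasing map that sends the standard semicircle law to $\nu$. With the $l_i$ ordered, convergence of quantiles gives, for every polynomial $P$,
$$|||L-P(\Gamma)|||=\|\ell-P\|_{L^2(\text{semicircle})}.\tag{6}$$

### A.2 Diagrams

A *diagram* $\alpha$ is a finite connected simple graph with two distinct terminals, an entry and an exit. Each edge $f$ carries a polynomial $h_f$ on $\mathbb R^3$ with Gaussian mean zero. If $\alpha$ has $|\alpha|$ vertices, its matrix is
$$M_\alpha(i,j)=p^{-(|\alpha|-1)/2}\sum_\phi\prod_fh_f(\chi_{\phi(f)}).$$
The sum runs over injections $\phi$ of the vertices into $\{1,\dots,p\}$ that send the entry to $i$ and the exit to $j$. The diagonal is zero, and exchanging the terminals transposes the matrix.

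A *block* is a diagram without a cut vertex, so it is a single edge or is 2-connected. A *chain* is a series composition of at least two blocks, in which the exit of each is glued to the entry of the next. Three properties follow from the definitions.

- The terminals of a chain are not adjacent.
- Deleting both terminals of a chain leaves a non-empty connected graph.
- A parallel composition, glued at both terminals, of at least two chains, or of one edge and at least one chain, is a block.

Both compositions extend multilinearly to linear combinations.

Moments of a Gaussian family are sums over pairings, and moments of a semicircular family are sums over non-crossing pairings. In each case the Wick products span the polynomials. Their mixed moments are obtained by forbidding pairs inside a Wick product (Janson, 1997; Effros and Popa, 2003).

**Lemma A.1.** *Let $Z_1,\dots,Z_k$ be symmetric linear combinations of blocks. The expected normalized traces of their products converge to the moments of a semicircular family. For $k\ge2$, the Wick product of $Z_1,\dots,Z_k$ differs from their series composition by a sequence of seminorm zero.*

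*Proof.* Expand $p^{-1}E\operatorname{tr}(M_{\alpha_1}\cdots M_{\alpha_k})$ for blocks $\alpha_t$ and $k\ge2$. Each term consists of embedded copies $G_1,\dots,G_k$, where $G_t$ has entry $i_t$ and exit $i_{t+1}$, with $i_{k+1}=i_1$. The term vanishes unless every edge lies in at least two copies, which we now assume.

Call a vertex of $G_t$ *new* if it lies in no earlier copy, and *final* if it lies in no later copy. No vertex is both, and no edge of $G_t$ joins a new vertex to a final one. For $1<t<k$, the entry is not new and the exit is not final. By connectedness, some vertex of $G_t$ is neither.

Every vertex of the union is new once and final once. The number $N_0$ of distinct vertices therefore satisfies
$$2N_0\le\sum_t|\alpha_t|-(k-2).\tag{7}$$
The normalization of the trace is $p^{-1-\sum_t(|\alpha_t|-1)/2}$, so only the coincidence patterns with equality in (7) contribute to the limit.

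In such a pattern, each $G_t$ with $1<t<k$ has exactly one vertex that is neither new nor final. Deleting it leaves a connected graph. Hence either all vertices except the entry are new, and we call $G_t$ *opening*, or all vertices except the exit are final, and we call it *closing*. We count $G_1$ as opening and $G_k$ as closing.

Every edge of a closing copy occurs earlier, and each opening copy after the first is attached at a single vertex. The opening copies are therefore exactly the maximal connected subgraphs of the union that have no cut vertex. By reversing the order, so are the closing copies. Each such subgraph thus occurs exactly twice.

Choose $t$ with $G_t$ opening and $G_{t+1}$ closing. The vertex $i_{t+1}$ is new in $G_t$, so $G_{t+1}=G_t$ as graphs. Moreover $i_{t+2}=i_t$. Otherwise the remaining copies would join two distinct vertices of $G_t$ without using its edges, contrary to its maximality.

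If $k>2$, delete these two copies. All remaining edges are still repeated, and at most $|\alpha_t|-1$ vertices are lost. By (7), exactly that many are lost and the remaining pattern again attains equality.

By induction, the contributing patterns are given by a non-crossing pairing together with a terminal-reversing isomorphism for each pair. Different pairs meet only at terminals, and replacing each pair by one edge gives a tree. Conversely, every such pattern attains equality in (7). The expectation factorizes over the pairs, which proves the first claim.

Replacing consecutive factors by their series composition restricts the sum to patterns in which that composition is embedded injectively. A walk on a tree is injective exactly when it repeats no edge. Among the contributing patterns, the restriction therefore forbids exactly the pairs inside the composition. This is the rule for a Wick product. Expanding the squared seminorm of the difference gives the second claim. ∎

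**Lemma A.2.** *Let $C_0$ be a linear combination of chains and $\sigma=|||C_0|||$. Then $\sqrt p\,C_0(1,2)$ is independent of $\chi_{12}$, and its moments converge to those of $N(0,\sigma^2)$. Its $k$-th monic Hermite polynomial of variance $\sigma^2$ differs by $o(1)$ in $L^2$ from $\sqrt p$ times the $(1,2)$ entry of the $k$-fold parallel composition of $C_0$.*

*Proof.* The terminals of a chain are not adjacent, which gives the independence.

In a non-zero term of a moment, every interior vertex lies in at least two copies. By the normalization, only the terms in which each lies in exactly two contribute to the limit. If an interior vertex belongs to exactly two copies, so do all its edges. The interior of a chain is connected, so these two copies coincide. The limit is thus a sum over pairings.

Parallel composition requires disjoint interiors, which forbids exactly the pairs inside the composition. This is the Gaussian Wick rule, and the last claim follows by expanding the square. ∎

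Let $\mathcal Z$ be the closure of the symmetric combinations of blocks that are orthogonal to $\Gamma$. Let $\mathcal V$ be the closure of the symmetric combinations of chains and $\Gamma$. Then $W\in\mathcal Z$, and both spaces have negligible diagonals. By Lemma A.1, $\mathcal Z\perp\mathcal V$.

**Proposition A.3.**

*(a) Let $Z\in\mathcal Z$ have norm $\tau>0$. Inner products between Lipschitz functions of $L+Z$, of $L$ and of $Z$ equal those of the same functions of $\mathsf l+\mathsf z$, $\mathsf l$ and $\mathsf z$. For Lipschitz $f$,*
$$f(L+Z)-\Big(\int f\,d\mu\Big)I-D_fZ\in\mathcal V,\qquad L-\varphi(\mathsf l)I\in\mathcal V.$$

*(b) Let $V\in\mathcal V$ have norm $v$, and let $\xi,w,\zeta$ be independent standard normal. For a uniformly random pair $i\ne j$, the vector $(\xi_{ij},w_{ij},\sqrt p\,V_{ij})$ converges to $(\xi,w,v\zeta)$ in law and in second moments. If $F$ is Lipschitz and $F(\xi,w,v\zeta)$ is orthogonal to $1$ and $\zeta$, then the matrix with zero diagonal and entries $F(\xi_{ij},w_{ij},\sqrt p\,V_{ij})/\sqrt p$ lies in $\mathcal Z$.*

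*Proof.* (a) By (6) and (F3), up to an arbitrarily small error we may replace $L$ by a polynomial in $\Gamma$, and $Z$ by a finite combination of blocks that has norm $\tau$ and is orthogonal to $\Gamma$. By Lemma A.1, the pair $(\Gamma,Z)$ then converges in moments to two free semicircular elements.

The limiting spectra are compact and all moments converge. Each Lipschitz function may therefore be replaced by a polynomial, again with an arbitrarily small error in $|||\cdot|||$. This proves the claim on inner products.

Now expand the resulting polynomial in Wick products. Those of degree at least two are combinations of chains. The others are multiples of $I$, $\Gamma$ and $Z$. As the approximations improve, the coefficients of $I$ and $Z$ tend to $\int f\,d\mu$ and, by (F2), to $D_f$. The same argument applies to $L$.

(b) By Lipschitz continuity we may take $V=c_0\Gamma+C_0$, where $C_0$ is a symmetric combination of chains, omitted if its norm is zero. By Lemma A.2, $\sqrt p\,V_{12}$ converges in moments, jointly with $\chi_{12}$, to $c_0\gamma+\sigma\zeta'=v\zeta$. Here $\zeta'$ is standard normal and independent of $(\gamma,\xi,w)$. This gives the first claim.

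Replace $F$ by a truncation of its Hermite expansion, which preserves the two orthogonality conditions. The error converges to the Gaussian $L^2$ error, which is arbitrarily small. Write the resulting entry as
$$\sum_kP_k(\chi_{12})\operatorname{He}_k\{\sqrt p\,C_0(1,2)\}.$$
Each of $\gamma$ and $\zeta'$ is a multiple of $\zeta$ plus a centered variable independent of $(\xi,w,\zeta)$. The limit of the entry is therefore orthogonal to $1$, $\gamma$ and $\zeta'$. Hence $EP_0=EP_1=0$, and the matrix is orthogonal to $\Gamma$.

Split each $P_k$ into its mean and its centered part, and apply Lemma A.2. Every remaining term is an edge, an edge in parallel with chains, or at least two chains in parallel. All of these are blocks. ∎

### A.3 The scalar equations

**Lemma A.4.** *System (3) has a solution. For all $\psi_0,\rho_0>0$, the solutions for $\psi\ge\psi_0$ and $\rho\ge\rho_0$ form a bounded set.*

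*Proof.* We write (3) as a fixed point problem on $[1,\infty)^2$. Given $(a,\tau)$, compute $\theta$ and $D$, and note that
$$D\le1-\mu(-\infty,\theta]^2<1.$$
Put $b=1+aD/(1-D)$, and define $\mathsf x$ and $\mathsf v$ by
$$\mathsf x=(\mathsf l+\mathsf z-\theta)_+=\mathsf l+m+D\mathsf z+(1-D)\mathsf v.$$
The definition of $\theta$ and (F2) give $\varphi(\mathsf v)=\varphi(\mathsf z\mathsf v)=0$. Put $v^2=\varphi(\mathsf v^2)$. Then
$$\mathsf q:=\psi-\frac{(\theta-\mathsf l-\mathsf z)_+}{a}=\frac{1-D}a(\mathsf z-\mathsf v),\tag{8}$$
so that $\operatorname{Var}_\mu\{\min(x,\theta)\}=(1-D)^2(\tau^2+v^2)$.

Given $(b,v)$, represent $y$ as $e-v\zeta$, where $e=g(\xi)+w$, and put
$$z=v\zeta+\frac{\operatorname{clip}_{b\rho}(e-v\zeta)}{1-\omega},\qquad a^+=1+\frac{b\omega}{1-\omega},\qquad(\tau^+)^2=Ez^2.$$
Symmetry and Gaussian integration by parts give
$$Ez=E(z\zeta)=0,\qquad E(zw)=1.\tag{9}$$
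Hence $\tau^+\ge1$ and $E\operatorname{clip}_{b\rho}(y)^2=(1-\omega)^2\{(\tau^+)^2+v^2\}$. The map $(a,\tau)\mapsto(a^+,\tau^+)$ is continuous, and its fixed points correspond exactly to the solutions of (3).

At a fixed point, put $\delta=Dz+(1-D)v\zeta$. Since $D/(1-\omega)=1-1/b$, we have $e-\delta=\operatorname{soft}_{b\rho}(y)+\operatorname{clip}_{b\rho}(y)/b$. Therefore
$$q:=\operatorname{clip}_\rho(e-\delta)=\operatorname{clip}_\rho(y/b)=\kappa(z-v\zeta),\qquad\operatorname{soft}_\rho(e-\delta)=\operatorname{soft}_{b\rho}(y).\tag{10}$$

*Bounds.* By (8)–(10), $\varphi(\mathsf q^2)=Eq^2$ and $\varphi\{\mathsf q(\mathsf x-\mathsf l)\}=E(q\delta)$. Also $\mathsf q\mathsf x=\psi\mathsf x$ and $q(e-\delta)\ge q^2$. It follows that
$$\psi\,\varphi(\mathsf x)\le\varphi(\mathsf q\mathsf l)+E(qe)-Eq^2\le C.$$
Since $\theta>-2\tau$, we have $\mathsf x\le4\tau+l_{\max}$. Thus $\varphi(\mathsf x^2)\le C\tau$, and
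$$v\le C\sqrt\tau\,/\,\mu(-\infty,\theta]^2.\tag{11}$$
The variable $y/\sqrt{1+v^2}$ has a bounded second moment and a density bounded below on $[-1,1]$, uniformly in $v$. Whatever the value of $b\rho$, this gives
$$\tau\le\frac{\{E\operatorname{clip}_{b\rho}(y)^2\}^{1/2}}{P(|y|\le b\rho)}\le C(1+v).\tag{12}$$

Suppose that $\tau\to\infty$ along a sequence of solutions. Then $\mu$, rescaled by $\tau$, tends to the semicircle, while $\varphi(\mathsf x)/\tau\to0$. This forces $\mu(-\infty,\theta]\to1$, and (11) contradicts (12). So $\tau$ is bounded.

The definition of $\theta$ gives $\mu(-\infty,\theta]\ge\min\{1,\psi_0/(4\tau+l_{\max})\}$. Hence $v$ and $1/(1-D)$ are bounded. So is $1/(1-\omega)$, because $b\rho\ge\rho_0$. Finally $b\omega\le E|y|/\rho_0$ bounds $a$, and then $b=1+aD/(1-D)$ is bounded.

*Existence.* Replace $\psi$ by $\psi/t$, with $0<t\le1$. On any bounded set of pairs $(a,\tau)$ and for small $t$, we have $\mathsf x=0$, $D=0$, $b=1$ and $v^2=\operatorname{Var}(\nu)$. The map therefore extends continuously to a constant map at $t=0$. Its fixed points are bounded uniformly in $t$. The Leray–Schauder theorem, applied after retracting $\mathbb R^2$ on $[1,\infty)^2$, gives a fixed point at $t=1$. ∎

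### A.4 An approximate minimizer

Let $h_\rho(x)=\min_s\{(x-s)^2/2+\rho|s|\}$ be the Huber function. With $Y_0$ in place of $Y$, minimizing (1) over $T$ leaves
$$\Phi(X)=\psi\operatorname{tr}X+\frac1p\sum_{i\ne j}h_\rho\{e_{ij}-\delta_{ij}(X)\},\qquad\delta_{ij}(X)=\sqrt p\,(X-L)_{ij}.$$
Let $Q(X)$ have zero diagonal and entries $\operatorname{clip}_\rho\{e_{ij}-\delta_{ij}(X)\}/\sqrt p$. Put $s_{ij}(X)=\operatorname{soft}_\rho\{e_{ij}-\delta_{ij}(X)\}$.

Fix a solution of (3), and consider the maps $Z\mapsto V$ and $V\mapsto Z$ defined by
$$(L+Z-\theta I)_+=L+mI+DZ+(1-D)V,\tag{13}$$
$$Z_{ij}=V_{ij}+\frac{\operatorname{clip}_{b\rho}(e_{ij}-\sqrt p\,V_{ij})}{(1-\omega)\sqrt p}\quad(i\ne j),\qquad Z_{ii}=0.\tag{14}$$
By Proposition A.3 and (9), they map the sphere of radius $\tau$ in $\mathcal Z$ and the sphere of radius $v$ in $\mathcal V$ into each other.

The positive part and the clipping are projections on convex sets. Each therefore satisfies $\|\Delta\text{output}\|^2\le\langle\Delta\text{output},\Delta\text{input}\rangle$, where $\Delta$ is the difference between two evaluations. Since $\mathcal Z\perp\mathcal V$, this gives, for (13) and (14) respectively,
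$$|||\Delta V|||^2\le\frac D{1-D}|||\Delta Z|||^2,\qquad|||\Delta Z|||^2\le\frac\omega{1-\omega}|||\Delta V|||^2.$$
The product of the two factors is $(a-1)(b-1)/(ab)<1$. By the contraction principle, iterating from $Z=\tau W$ yields a pair $(Z,V)$ that satisfies both (13) and (14), up to sequences of seminorm zero.

We choose convenient representatives. By Proposition A.3(a), we may clip the eigenvalues of $Z$ so that $\|Z\|_2\le2\tau$. We may also assume that $V_{ij}$ does not depend on $(\xi_{ij},w_{ij})$. Indeed, integrating these two variables out of entry $(i,j)$ defines a contraction that fixes $\Gamma$ and all chains.

Each iterate is a Lipschitz function of $(L,S,W)$ in Frobenius norm, with a constant free of $p$. By (F4), the Frobenius norm of any such function has bounded variance. By approximation and polarization, the limits in Proposition A.3 hold in probability for $(Z,V)$, and not only in expectation.

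Now put
$$X^\circ=(L+Z-\theta I)_+,\qquad Q^\circ=\psi I-(\theta I-L-Z)_+/a.$$
Then $\|X^\circ\|_2\le4\tau+l_{\max}$, $Q^\circ\preceq\psi I$ and $(\psi I-Q^\circ)X^\circ=0$. The algebra leading to (8) and (10) gives
$$Q^\circ\simeq\kappa(Z-V)\simeq Q(X^\circ).\tag{15}$$
With $y_{ij}=e_{ij}-\sqrt p\,V_{ij}$, it also gives
$$\sqrt p\,Q(X^\circ)_{ij}-\operatorname{clip}_\rho(y_{ij}/b)\to0,\qquad s_{ij}(X^\circ)-\operatorname{soft}_{b\rho}(y_{ij})\to0\tag{16}$$
in mean square, for a uniformly random pair $i\ne j$.

The Huber function is convex with a $1$-Lipschitz derivative, and $\operatorname{tr}\{(\psi I-Q^\circ)(X-X^\circ)\}\ge0$ for $X\succeq0$. Hence, for every $X\succeq0$,
$$\Phi(X)-\Phi(X^\circ)\ge\frac12\|Q(X)-Q(X^\circ)\|_F^2-\|Q^\circ-Q(X^\circ)\|_F\|X-X^\circ\|_F.\tag{17}$$

### A.5 All near-minimizers have the same entries

From now on, choose the solution of (3) as a limit of solutions for thresholds $\rho_k\downarrow\rho$, with $\rho_k>\rho$. This is possible by Lemma A.4 and continuity.

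Let $\mathbb B=\{X\succeq0:\|X\|_F\le K\sqrt p\}$. Take $K$ large enough that $\mathbb B$ contains $X^\circ$ for every solution of (3) at every threshold $\rho'\ge\rho$. A *near-minimizer* is a random sequence $X\in\mathbb B$ such that
$$\Phi(X)\le\min_{\mathbb B}\Phi+o_P(p).$$
By (15) and (17), $X^\circ$ is a near-minimizer, and every near-minimizer satisfies
$$Q(X)\simeq Q(X^\circ).\tag{18}$$

**Lemma A.5.** *Every near-minimizer satisfies $\|X-X^\circ\|_1=o_P(p^{3/2})$.*

*Proof.* The diagonal contributes only $O(p)$. We write $\operatorname{av}$ for the average over $i\ne j$.

*Step 1: a lower bound on the sparse part.* For all $\rho_1,\rho_2>0$,
$$h_{\rho_2}(x)\le h_{\rho_1}(x)+(\rho_2-\rho_1)|\operatorname{soft}_{\rho_1}(x)|.$$
Let $X^\circ_k$ and $s^{(k)}$ be the objects constructed for $\rho_k$. Apply this inequality to $X$ with $(\rho_1,\rho_2)=(\rho,\rho_k)$, and to $X_k^\circ$ with the two thresholds exchanged. Each matrix nearly minimizes its own objective, so adding the two inequalities gives
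$$\operatorname{av}|s_{ij}(X)|\ge\operatorname{av}|s^{(k)}_{ij}(X_k^\circ)|-o_P(1).$$
Using (16) and then letting $k\to\infty$, we obtain
$$\operatorname{av}|s_{ij}(X)|\ge E|\operatorname{soft}_{b\rho}(y)|-o_P(1).\tag{19}$$

*Step 2: exact minimizers of a perturbed problem.* Put
$$\Psi(X)=\operatorname{av}(1+pX_{ij}^2)^{1/2},$$
which is bounded on $\mathbb B$. Let $\eta_p\to0$ be deterministic, of either sign. Let $\tilde X$ be a minimizer of $\Phi+\eta_pp\Psi$ on $\mathbb B$, chosen as a measurable function of $Y_0$. It is a near-minimizer, and we first prove the lemma for it.

Choose a pair $i\neq j$ uniformly, and condition on all variables other than $(\xi_{ij},w_{ij})$. Then $v_0=\sqrt p\,V_{ij}$ is fixed, and $e=e_{ij}$ has a fixed positive continuous density. Write $\delta(e)=\delta_{ij}(\tilde X)$. By (16) and (18),
$$\operatorname{clip}_\rho\{e-\delta(e)\}-\operatorname{clip}_\rho\{(e-v_0)/b\}\to0\quad\text{in probability}.\tag{20}$$

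We claim that
$$e>e'\ \text{ and }\ |e'-\delta(e')|<\rho\quad\Longrightarrow\quad\delta(e)\ge\delta(e').\tag{21}$$
This is the exchange argument of monotone comparative statics (Topkis, 1978). Adding the optimality inequalities for the two values of the entry gives
$$h_\rho\{e-\delta(e)\}+h_\rho\{e'-\delta(e')\}\le h_\rho\{e-\delta(e')\}+h_\rho\{e'-\delta(e)\}.$$
Put $x=e'-\delta(e')$, $t_1=e-e'$ and $t_2=\delta(e')-\delta(e)$. The inequality reads
$$h_\rho(x+t_1+t_2)+h_\rho(x)\le h_\rho(x+t_1)+h_\rho(x+t_2).$$
This is impossible for $t_1,t_2>0$, because $h_\rho$ is convex and is strictly convex near $x$. So (21) holds.

Fix a small $\varepsilon>0$. Since $v_0$ is tight, the conditional probability of the interval
$$(v_0+b\rho-2\varepsilon,\ v_0+b\rho-\varepsilon)$$
is bounded away from zero in probability. By (20), with probability tending to one this interval contains a point $e'$ such that $|e'-\delta(e')|<\rho$. For every $e>v_0+b\rho$, (21) then gives $\delta(e)>e'-\rho$, and so
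$$s_{ij}(\tilde X)\le\operatorname{soft}_{b\rho}(e-v_0)+2\varepsilon.$$
On the same range of $e$, (20) gives $s_{ij}(\tilde X)\ge0$ outside an event of vanishing probability.

The range $e<v_0-b\rho$ is symmetric. On the range $|e-v_0|<b\rho$, (20) gives $s_{ij}(\tilde X)=0$ outside an event of vanishing probability. Thus $s_{ij}(\tilde X)$ lies between $0$ and $\operatorname{soft}_{b\rho}(y_{ij})$, up to $o_P(1)$.

Both variables have bounded second moments. Together with (19), this forces their difference to tend to zero in $L^1$. Since
$$\delta_{ij}(X)=e_{ij}-\sqrt p\,Q(X)_{ij}-s_{ij}(X),$$
the lemma holds for $\tilde X$. In particular, $\Psi(\tilde X)=\Psi(X^\circ)+o_P(1)$.

*Step 3: arbitrary near-minimizers.* Given a near-minimizer $X$, choose a positive deterministic $\eta_p\to0$ so slowly that $\Phi(X)$ and $\Phi(X^\circ)$ exceed the minimum by $o_P(\eta_pp)$. By convexity, the same holds for $\bar X=(X+X^\circ)/2$.

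Compare $X$ with the minimizer of $\Phi-\eta_pp\Psi$, and $\bar X$ with the minimizer of $\Phi+\eta_pp\Psi$. Step 2 gives
$$\Psi(X)\le\Psi(X^\circ)+o_P(1),\qquad\Psi(\bar X)\ge\Psi(X^\circ)-o_P(1).$$
Hence $\Psi(X)+\Psi(X^\circ)-2\Psi(\bar X)\to0$ in probability. The function $(1+x^2)^{1/2}$ is strongly convex on bounded intervals, and the rescaled entries have bounded second moments. It follows that $\operatorname{av}\sqrt p\,|X_{ij}-X^\circ_{ij}|\to0$ in probability. ∎

### A.6 From the entries to the Frobenius norm

The next lemma uses the usual decomposition of a vector into a sparse part and a spread part.

**Lemma A.6.** *With probability tending to one, every symmetric matrix $B$ satisfies*
$$\|B\|_F\le C\{\|B\|_1/p+\|(\psi I-\hat Q)B\|_F\}.$$

*Proof.* The law of $Y$ and the convex set in Section 2.2 are invariant under conjugation by diagonal sign matrices. Hence $E\hat Q=0$.

The projection $\hat Q$ is $1$-Lipschitz in $Y$. On $\mathcal G$ and for large $p$, we have $\|N\|_2\le2\sqrt n$ and $I/2\preceq\Sigma^*\preceq2I$. On that event, $Y$ is therefore a $C/\sqrt p$-Lipschitz function of $(\sqrt p\,O,\xi,N)$.

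Fix a unit vector $x$. Extend $x'\hat Qx$ from $\mathcal G$ to a function with the same Lipschitz constant, bounded by $\rho\sqrt p$. The mean of the extension is exponentially small. By (F4), for each fixed $t>0$ and large $p$,
$$P(|x'\hat Qx|>t,\ \mathcal G)\le2e^{-cpt^2}.$$

A union bound over a $1/4$-net of the sphere gives $\|\hat Q\|_2\le C$. Next take such nets on all supports of size at most $\varepsilon p$. Their total cardinality is at most $\exp\{C\varepsilon\log(1/\varepsilon)p\}$. For a small constant $\varepsilon$, we obtain $|x'\hat Qx|\le\psi\|x\|_2^2/2$ for all $\varepsilon p$-sparse vectors $x$. Both bounds hold with probability tending to one.

Write $M=\psi I-\hat Q$. Split any vector as $x=x^{(1)}+x^{(2)}$, where $x^{(1)}$ contains its $\lfloor\varepsilon p\rfloor$ largest coordinates in absolute value. Then
$$\|x^{(2)}\|_2\le\|x\|_1/\sqrt{\varepsilon p},\qquad\psi\|x^{(1)}\|_2/2\le\|Mx\|_2+C\|x^{(2)}\|_2.$$
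Therefore $\|x\|_2\le C(\|x\|_1/\sqrt p+\|Mx\|_2)$.

Applying this bound to the columns $B_j$ of $B$ gives
$$\|B\|_F\le Cp^{-1/2}\Big(\sum_j\|B_j\|_1^2\Big)^{1/2}+C\|MB\|_F.$$
By Minkowski's inequality, symmetry and the same vector bound,
$$\Big(\sum_j\|B_j\|_1^2\Big)^{1/2}\le\sum_i\|B_i\|_2\le C\big(\|B\|_1/\sqrt p+\sqrt p\,\|MB\|_F\big).$$
The two displays prove the lemma. ∎

### A.7 Proof of Theorem 2.1 and Corollary 2.1

The minimum in (1) is at most $\|Y\|_F^2/2$, which is at most $Cp$ on $\mathcal G$. Since $h_\rho(x)\ge\rho|x|-\rho^2/2$, this gives $\operatorname{tr}\hat L\le Cp$ and $\|\hat L\|_1\le Cp^{3/2}$. By (2) and Lemma A.6, $\hat L\in\mathbb B$ with probability tending to one, provided $K$ is large.

Replacing $Y$ by $Y_0$ changes the objective, after minimization over $T$, by at most $\rho\sqrt p\,\|Y-Y_0\|_F=o_P(p)$. So $\hat L$ is a near-minimizer. By (15), (18) and Lemma A.5,
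$$\hat Q\simeq Q^\circ,\qquad\|\hat L-X^\circ\|_1=o_P(p^{3/2}).$$
Moreover,
$$(\psi I-\hat Q)(\hat L-X^\circ)=(\hat Q-Q^\circ)X^\circ\simeq0,$$
because $\|X^\circ\|_2$ is bounded. Lemma A.6 now gives $\hat L\simeq X^\circ$. With (16), it follows that
$$R_L+\theta I\simeq L+Z,\qquad R_S-\operatorname{diag}R_S\simeq S+W-V.\tag{22}$$
Proposition A.3, in the form that holds in probability, gives both limits in Theorem 2.1.

For uniqueness, take any other solution of (3). Its matrix $X^\circ$ is also a near-minimizer, by (17). By Lemma A.5, the two solutions give the same joint law of the variables $(e,\delta)$ in (10). The conditional law of $\delta$ given $e$ is continuous in $e$, and tends to $N\{(b-1)\rho,v^2\}$ as $e\to\infty$. So $b$ and $v$ are determined, and then so are $a=a^+$ and $\tau=\tau^+$.

The limits of $\hat r/p$ and $\hat\omega$ follow from (4), since $\mu$ and the law of $y$ have no atoms. The loss of $\hat L$ follows from (13) and orthogonality. The loss of $\hat S$ follows from (4), (22) and $\operatorname{diag}\hat S\simeq-mI$. Finally,
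$$(\hat\Sigma_{ALCE}-\Sigma^*)/\epsilon_n\simeq W-\hat Q\simeq W-\kappa(Z-V).$$
Here $\langle W,V\rangle=0$, and $\langle W,Z\rangle=1$ by (9). This gives $TL_0$. ∎

### A.8 Proof of Theorem 2.2 and Corollary 2.2

By (4), $U=\tilde u(R_L+\theta I)$. For Lipschitz $f$, (22) and Proposition A.3(a) give
$$\operatorname{diag}f(R_L+\theta I)\simeq\Big(\int f\,d\mu\Big)I,$$
$$\frac1p\operatorname{tr}\{Wf(R_L+\theta I)\}\to D_f\langle W,Z\rangle=\int fH\,d\mu.$$
Since $\mu$ has no atom at $\theta$,
$$\frac1p\|U-f(R_L+\theta I)\|_F^2\to\int(\tilde u-f)^2\,d\mu,$$
which can be made arbitrarily small. Both relations therefore extend to $f=\tilde u$.

By (2), $\operatorname{tr}\{\hat Q(U-\operatorname{diag}U)\}=\psi\operatorname{tr}U$. Expanding the square, we find
$$\frac1p\|W-\hat Q+U-\operatorname{diag}U\|_F^2\to TL_0-2\int(\psi-H)\tilde u\,d\mu+\operatorname{Var}_\mu(\tilde u).\tag{23}$$
By (5), $u^\star-\int u^\star d\mu=\psi-H$ on $(\theta,\infty)$. The integral in (23) thus equals $\operatorname{Cov}_\mu(u^\star,\tilde u)$, which gives the formula in the theorem. The infimum follows from the density of bounded continuous functions in $L^2$.

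Taking $u=\psi$ in (23) gives the first claim of the corollary. The function $\tilde u-u^\star$ vanishes on a set of mass $1-\bar r>0$, so its variance is zero only if it is zero almost everywhere. For $u=\psi$, this is equivalent to $H=\bar r\psi$ almost everywhere on $(\theta,\infty)$. ∎

### A.9 Proof of Theorem 2.3 and Corollary 3.1

The empirical law of the $x_j(a)$ converges to the law of $x-\theta$ under $\mu$. Passing from $a$ to $a'$ keeps the positive eigenvalues and multiplies the others by $a'/a$. The kernel defining $\hat D(a')$ is bounded and almost everywhere continuous. Hence $\hat D(a')$ converges in probability to a non-increasing continuous function $D(a')<1$, with $D(a)=D$.

By (3), $(1-1/a)(1-D)=\omega$, and $a>1$ because $\omega>0$. The function $(1-1/a')\{1-D(a')\}$ is strictly increasing, and $\hat\omega\to\omega$. Monotonicity then gives $\hat a\to a$ and $\hat D(\hat a)\to D$.

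For fixed $\beta$, it follows that $\hat H(\lambda)\to H_\beta(\lambda+\theta)$ uniformly in $\lambda$. So $\hat u$ converges uniformly, in probability, to a bounded continuous function $u_\beta$. The function $\tilde u_\beta$ is (5) with $H_\beta$ in place of $H$.

Replacing $\hat u$ by $u_\beta$ changes $U$ by $o_P(1)$ in spectral norm, so Theorem 2.2 applies. By (F1), $\tilde u_\beta\to u^\star$ in $L^2(\mu)$ as $\beta\downarrow0$. This proves Theorem 2.3.

Finally, $p^{-1}\|\hat Q\|_F^2\to\kappa^2(\tau^2+v^2)$ and $D+\omega=1-\kappa$. Thus $\widehat{TL}_0\to TL_0$ and $\widehat{TL}\to TL_0-\operatorname{Var}_\mu(\tilde u_\beta)$, which proves Corollary 3.1. ∎
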